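# Can a Network Be Fragile to Withdrawal but Robust to Failure?

Claude

*Autonomous unpublished manuscript*

## Abstract

When a public good is produced by the largest connected group of active players, a participant will pay at most the value of the output that her departure would destroy. Angulo (2026) shows that the path finances the largest bill, asymptotically one quarter of the gross benefit of full participation. A few failures, however, cut a path to pieces. We ask how much of that quarter a network of $N$ positions can retain when $k$ of them fail. The network is designed with $k$ known, links are free, and the institution selects a group after observing the failures. For $2\le k\le N/2$, we determine the least shortfall from one quarter up to constant factors. Its expected value under uniformly random failures has order $(k/N)^{2/3}$. Under worst-case failures it has order $\bigl((k/N)\log\min\{k,N/k\}\bigr)^{2/3}$. If the group must be a path, both shortfalls rise to order $(k/N)^{1/2}$. When a small share of positions fail, idle positions therefore preserve almost all output and almost all cost-bearing capacity, and the best way to use them is no longer to form a path.

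## 1. Introduction

Nine villages maintain a ring of radio relays. Each village values the service at one unit per relay in the largest working system, whether or not its own relay is on. With all nine relays active, a village loses one unit by switching off, so the villages will share a bill of at most nine. If one relay is kept idle, the other eight form a path and will share a bill of twenty. The idle relay also provides insurance. Whichever relay a storm destroys, the eight survivors again form a path and again bear a bill of twenty. A second failure is different. It can leave arcs of three and four relays, and then no group bears a bill above six.

The ring shows that a group can be fragile to withdrawal while the network that hosts it is robust to one failure. It is not clear that this remains possible with more failures. An active backup route improves the exit options of the participants it bypasses. An idle backup position neither produces nor pays. How many positions must be held in reserve, and how much cost-bearing capacity does the reserve use up?

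### 1.1. Summary of contributions

We study these questions in the participation game of Angulo (2026). A designer builds a network on $N$ positions, $k$ positions fail, and the institution then selects a group of survivors and a cost-division rule. We express the largest financeable bill as a share of the gross benefit of all $N$ positions. Its distance below one quarter is the *shortfall*.

Let $2\le k\le N/2$, $\varepsilon=k/N$, and $\mu=\min\{k,N/k\}$. The table gives the least attainable shortfall. Each entry has matching upper and lower bounds up to constant factors.

| | Random failures | Worst-case failures |
|---|---|---|
| Any network, any group | $\varepsilon^{2/3}$ | $(\varepsilon\log\mu)^{2/3}$ |
| Degrees bounded by a large constant | $\varepsilon^{2/3}$ | $\varepsilon^{1/2}$ |
| The group must be a path | $\varepsilon^{1/2}$ | $\varepsilon^{1/2}$ |

The exponent $2/3$ arises because a player can matter for finance without paying much. Excluding a share $x$ of the players creates a shortfall of order $x$. Attaching the same players to one end of a long path creates a shortfall of order at most $x^2$, because they still raise the stakes of the participants on the path. Our networks route a path around the failures and gather the stranded survivors at its end. Theorem 1 shows that no network has a smaller order of shortfall under random failures. Corollary 1 quantifies the capacity that must be given up before anything fails.

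An attacker can also destroy the positions that gather stranded survivors. Theorem 2 shows that the price is the logarithmic factor in the table. Theorem 3 shows that the rate worsens if the group must be a path or if the network must resist attack without high-degree hubs.

### 1.2. Related work

The game, the payment ceilings, and the one-quarter bound are due to Angulo (2026). That paper shows that, for groups of a given size, greater capacity is equivalent to smaller expected output after one random withdrawal. Its comparison does not allow idle players to replace lost ones. We keep the game and add a prior stage of design and failure.

Economic models of network design under attack or failure weigh surviving connectivity against the costs of links, defense, or contagion (Dziubiński and Goyal, 2013; Goyal and Vigier, 2014; Lombardi, Ciardiello and Liu, 2026). Here links are free, and redundancy is costly only because it lowers what participants will pay.

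The closest mathematical work concerns fault-tolerant graphs (Hayes, 1976). Alon and Chung (1988) use expanders to keep a path of linear length after many deletions. Yamada and Ueno (2003) construct graphs of maximum degree three in which a path covers all but $O(k)$ vertices after any $k$ deletions. We take the use of expanders for rerouting from this literature. Its paths may have chords, which reduce withdrawal losses. For induced paths, Theorem 3 replaces $O(k)$ by $\Theta(\sqrt{kN})$. Results on induced paths in expanders (Draganić and Keevash, 2025) give linear length but do not address this nearly spanning regime.

Bose, Dujmović, Morin and Smid (2013) obtain a logarithmic lower bound for robust spanners because every scale of attack needs its own protection. The logarithm in Theorem 2 has a similar source, although our networks have no geometry to supply the scales. One counting step in its proof follows the fingerprint idea of Kleitman and Winston (1982).

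## 2. The model

A *host* is a connected simple graph $G=(V,E)$ with one player at each of its $N$ vertices. For an active set $A\subseteq V$, let $L(A)$ be the order of the largest component of $G[A]$, with $L(\varnothing)=0$. Every player receives $bL(A)$, where $b>0$. The active players divide a bill $C$ according to a rule announced in advance for every possible active set. Following Angulo (2026), define withdrawal responsibility and its aggregate by

$$r_i(A)=L(A)-L(A\setminus\{i\}),\qquad R(A)=\sum_{i\in A}r_i(A).$$

A *group* is a nonempty connected active set.

Participant $i$ stays exactly when her charge is at most $br_i(A)$, so no rule sustains $A$ at a bill above $bR(A)$. Conversely, a group can be sustained as a Nash equilibrium whenever $b\le C\le bR(A)$: charge its members in proportion to responsibility and charge any entrant the whole bill. A disconnected set has no greater aggregate responsibility than its largest component. The largest financeable bill is thus the maximum of $bR(A)$ over the available groups.

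The designer knows $N$ and $k$ and chooses the host. A set $F$ of $k$ positions then fails and cannot be active. The institution observes $F$ before announcing its rule. Since all $N$ positions together would create gross benefit $bN^2$, define the shortfalls

$$\sigma(A)=\frac14-\frac{R(A)}{N^2},\qquad \sigma_G(F)=\min\{\sigma(A):A\subseteq V\setminus F\text{ is a group}\}.$$

The *accident shortfall* $\operatorname{Acc}(G)$ is the average of $\sigma_G(F)$ over all $k$-sets $F$. The *attack shortfall* $\operatorname{Att}(G)$ is its maximum. Allowing smaller failure sets does not change this maximum.

Theorem 2 of Angulo (2026) states that a group of $m\ge3$ players has $R(A)\le\lfloor(m+1)^2/4\rfloor$, with equality for the path. The same is immediate for $m\le2$. When $k=1$, the cycle is therefore an optimal host.

From now on, $2\le k\le N/2$. For every group with $|A|\le N-2$, the same bound gives

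$$\sigma(A)\ge\frac{N-|A|}{8N}\ge\frac1{4N},\qquad\text{and hence}\qquad \sigma(A)+\frac1N\le5\sigma(A).\tag{1}$$

In particular, a small shortfall guarantees nearly full output.

We write $f\lesssim g$ when $f$ is at most an absolute constant times $g$, and $f\asymp g$ when both $f\lesssim g$ and $g\lesssim f$. Logarithms are natural.

## 3. Results

### 3.1. Groups with nearly maximal capacity

We first describe the groups whose shortfall is small. A *geodesic* of a group $A$ is a shortest path in $G[A]$ between two of its members. It is an induced path, and every member of $A$ has at most three neighbors on it.

**Lemma 1 (Necessary shape).** *Let $1/N\le\delta\le1/100$, and let $A$ be a group with $\sigma(A)+1/N\le\delta$. Then*

*(a) $N-|A|\le3\delta N$;*

*(b) some geodesic of $A$ omits at most $2\sqrt\delta\,N$ vertices of $G$;*

*(c) $G$ has an induced path with at least $N/4$ vertices and at most $6\delta N$ outside neighbors.*

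*Proof.* Consider the incidence tree between the vertices of $A$ and the blocks of $G[A]$, that is, its bridges and maximal 2-connected subgraphs. Let $\rho(u,z)$ count the blocks on the tree path from $u$ to $z$. Exactly $\rho(u,z)$ vertices other than $z$ lie on every $u$–$z$ path in $G[A]$. In particular, $\rho$ is at most the distance in $G[A]$.

For $i\ne z$, the responsibility $r_i(A)$ is at most the number of members $u$, including $i$, all of whose paths to $z$ contain $i$. Hence

$$R(A)\le N+\sum_{u\in A}\rho(u,z).$$

Let $x_1,\dots,x_q$ be the members of $A$ along a longest path of the tree, and take $z=x_{\lceil q/2\rceil}$. Then $\rho(u,z)\le q/2$ for every $u$, and $\sum_j\rho(x_j,z)\le q^2/4$. Using $q^2/4+(N-q)q/2=N^2/4-(N-q)^2/4$, we obtain

$$\frac{(N-q)^2}{4}+(N-|A|)\frac q2+\sum_{u\in A\setminus\{x_1,\dots,x_q\}}\Bigl(\frac q2-\rho(u,z)\Bigr)\le\delta N^2.\tag{2}$$

All terms are nonnegative. The first gives $N-q\le2\sqrt\delta\,N$, so $q\ge4N/5$. The second then gives (a). A geodesic $Q$ from $x_1$ to $x_q$ contains every $x_j$, which gives (b).

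For (c), note that $N\ge100$, and let $P$ consist of the vertices of $Q$ within $\lceil N/8\rceil$ steps of $z$. Then $|P|\ge N/4$. A neighbor of $P$ in $A\setminus Q$ contributes at least $2N/5-N/8-2\ge N/4$ to (2). Each vertex outside $A$ also contributes at least $N/4$. At most two further neighbors of $P$ lie on $Q$. The total is at most $4\delta N+2\le6\delta N$. ∎

The difference between $\delta$ in (a) and $\sqrt\delta$ in (b) is what a designer can exploit.

**Lemma 2 (Sufficient shape).** *Let a group $A$ be the disjoint union of an induced path $Q$ and a set $W$. Suppose that only the first vertex of $Q$ can have neighbors in $W$. Then*

$$\sigma(A)\le\frac{N-|A|}{2N}+\frac{|W|^2}{2N^2}.$$

*Proof.* Number the $m$ members, starting with $W$ and continuing along $Q$. The vertex of $Q$ numbered $x$ has responsibility at least $\min\{x,m+1-x\}$. These minima, summed over $1\le x\le m$, total at least $m^2/4$. Each member of $W$ has responsibility at least one, so $R(A)\ge m^2/4-|W|^2/2$. Finally, $m^2\ge N^2-2N(N-m)$. ∎

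### 3.2. A host that can be rerouted

All our constructions share one frame, which rests on two standard facts.

First, for every $n$ there is a connected graph $H$ on $n$ nodes, with degrees bounded by an absolute constant, in which each set $U$ of at most $n/2$ nodes has at least $\alpha|U|$ outside neighbors. Here $\alpha>0$ is absolute (see Hoory, Linial and Wigderson, 2006). After $f$ nodes are deleted, any union of components with at most $n/2$ nodes has at most $f/\alpha$ nodes. Consequently the largest component omits at most $\kappa f$ nodes of $H$, for an absolute constant $\kappa$.

Second, the nodes of any connected graph can be listed so that consecutive nodes are at distance at most three (Sekanina, 1960; Karaganis, 1968).

Give each node $i$ of $H$ a path, called its *strand*. Node $i$ also owns the following vertices:

- an *entry* adjacent to the first vertex of the strand, and an *exit* adjacent to the last;
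- a *bypass* adjacent to the entry and the exit;
- for each $j\ne i$ within distance three in $H$, a *connector* adjacent to the exit of $i$ and the entry of $j$.

All vertices outside the strands, including any added later, are *equipment*. The frame has bounded degree and $O(n)$ equipment. The rest of the $N$ vertices are divided as evenly as possible among the strands. Call $n$ *admissible* if $n\ge(\kappa+24)k$ and the equipment has at most $N/2$ vertices. Each strand then has between three and $2N/n$ vertices.

After the failures, call a node *spoiled* if some equipment it owns has failed. Let $f\le k$ be the number of spoiled nodes, and let $\Gamma$ be a largest component of $H$ without them. Then

$$n-|\Gamma|\le\kappa f.\tag{3}$$

List $\Gamma$ as in the second fact. Let $Z\subseteq\Gamma$ be any set of nodes whose strands are intact. Visit the nodes in the listed order, using connectors between them. Cross each node of $Z$ by its strand and every other node of $\Gamma$ by its bypass. This gives a surviving induced path $Q(Z)$ that begins at the entry of the first node.

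Each choice of $n$ in Theorems 1–3 is admissible when $\varepsilon$ is below a small absolute constant. For larger $\varepsilon$, the upper bounds in those theorems hold for the path host, because $\sigma\le1/4$ and $\mu\ge2$.

### 3.3. Why a few spares cannot protect a long path

Links are free, so one might try to join a few idle positions to many places on a path. The obstacle is that activating such a position affects all of those places at once.

Fix an induced path $P$ with at least $N/4$ vertices. Its outside neighbors are *spares*. Let $B$ be the set of spares, and suppose $|B|\le S$. Choose disjoint subpaths of $P$ with $\ell$ vertices each, and call them *segments*.

A *response* is a group $A$ together with a geodesic $Q$ of $A$ that omits at most $M$ vertices of $G$. It *disturbs* a segment if the segment is not contained in $Q$ or has a neighbor in $A\cap B$. We will list responses to alternative failure sets in the same host. The failures do not accumulate. A segment is *fresh* until some listed response disturbs it. Thus a spare adjacent to a fresh segment belongs to none of the groups listed so far.

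**Lemma 3 (Limited reuse).** *Any $T$ responses disturb at most $3S+T(M/\ell+2)$ segments in total.*

*Proof.* Consider a segment first disturbed by $(A,Q)$. There are three cases.

The segment may be disjoint from $Q$. This happens for at most $M/\ell$ segments per response.

It may contain a vertex of $Q$ adjacent to a spare $h\in A$. Then $A$ is the first listed group containing $h$. Since $h$ has at most three neighbors on $Q$, this case occurs at most $3S$ times in the whole list.

Otherwise, the segment meets $Q$ but is not contained in it. It therefore contains a vertex $v\in Q$ with a neighbor in $P\setminus Q$. Because $P$ is induced and $v$ has no neighbor in $A\cap B$, the vertex $v$ is an end of $Q$. This happens at most twice per response. ∎

Set $\eta=10^{-5}/4$.

**Proposition 1 (Spares against omissions).** *Suppose that $G$ has an induced path with at least $N/4$ vertices and at most $S$ outside neighbors, where $S\ge k\ge2$. Suppose also that, for at least a fraction $1-\eta$ of the $k$-sets $F$, some induced path avoids $F$ and omits at most $M$ vertices of $G$. Then $SM\gtrsim kN$.*

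*Proof.* Let $n=\lceil12S/\eta\rceil$ and $a=\lfloor N/(12n)\rfloor$. If $a=0$, then $S\gtrsim N$, and the claim follows from $M\ge k$. Otherwise $a\ge N/(24n)$. Take $n$ segments of $\ell=3a$ vertices and divide each into thirds. It suffices to prove $M\ge\eta ka/2$, so suppose the contrary.

We add responses to a list as long as at least $n/2$ segments are fresh. The middle thirds of these segments can be divided into $k$ classes, each containing at least $N/(100k)$ vertices.

Draw a uniform $k$-set $F$ one vertex at a time. The first $\lfloor k/2\rfloor$ draws hit a given class with probability at least $1-e^{-1/300}$. Conditional on those draws, $F$ hits a second given class with at least that probability. Both classes are therefore hit with probability at least $4\eta$.

If $X$ is the number of classes hit, then $\mathbb E[X(X-1)]\ge4\eta k(k-1)$. Since $X\le k$, it follows that $\mathbb E(X-1)^+\ge4\eta(k-1)$, and hence

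$$\Pr\bigl(X-1\ge2\eta(k-1)\bigr)\ge2\eta.$$

We can thus choose an $F$ that hits at least $1+\eta k$ fresh middle thirds and is avoided by an induced path $Q$ omitting at most $M$ vertices. Add the response $(Q,Q)$ to the list.

Fewer than $\eta k/2$ thirds are disjoint from $Q$. So at least $1+\eta k/2$ previously fresh segments contain a failed vertex with vertices of $Q$ on both sides of it. In each such segment, the nearest vertex of $Q$ on either side is an end of $Q$ or is adjacent to a spare on $Q$. There are two ends, and a spare on $Q$ has at most two neighbors on $Q$. Hence $Q$ contains at least $\eta k/2$ spares that no earlier response used.

The list therefore stops after $T\le2S/(\eta k)$ responses. By Lemma 3, the number of disturbed segments is at most

$$3S+T\Bigl(\frac{\eta k}{6}+2\Bigr)\le3S+\frac S3+\frac{2S}{\eta}<\frac n2.$$

More than half of the segments are still fresh, which contradicts the stopping rule. ∎

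The two ends of $Q$ explain why the ring handles one failure at no further cost. One failure creates two loose ends, and a path can absorb both. Further loose ends need spares.

### 3.4. What do accidents cost?

**Theorem 1 (The two-thirds law).** *For $2\le k\le N/2$,*

$$\min_G\operatorname{Acc}(G)\asymp\varepsilon^{2/3}.$$

*This order is attained by hosts whose degrees are bounded by an absolute constant.*

*Proof.* For the lower bound, fix $G$ and let $\delta=5\operatorname{Acc}(G)/\eta$. By (1), $\delta\ge1/N$, and we may assume $\delta\le1/100$. By Markov's inequality and (1), Lemma 1 applies to the best surviving group for at least a fraction $1-\eta$ of the failure sets. Part (a) gives $k\le3\delta N$. Parts (b) and (c) give the hypotheses of Proposition 1 with $S=6\delta N$ and $M=2\sqrt\delta\,N$. Hence $\delta^{3/2}\gtrsim\varepsilon$.

For the upper bound, let each node of the frame own three more vertices:

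- a *collector* adjacent to the second and second-to-last vertices of its strand;
- a *socket* adjacent to its collector and to the sockets of its neighbors in $H$;
- a *plug* adjacent to its socket and its entry.

Degrees remain bounded. Given $F$, let $Z$ contain all nodes of $\Gamma$ with intact strands. Let $W$ contain the plug of the first listed node and all sockets of $\Gamma$. For each node of $\Gamma\setminus Z$, add its collector to $W$, together with the interior strand vertices that the collector reaches through surviving interior vertices. The group $A=Q(Z)\cup W$ satisfies the hypothesis of Lemma 2, and $|W|\lesssim n+kN/n$.

We count the vertices outside $A$. Equipment, strand ends, and failed vertices number $O(n)$. By (3), the strands outside $\Gamma$ contain at most $2\kappa fN/n$ vertices. Their expected number is $O(k)$, because $\mathbb Ef\lesssim\varepsilon n$.

Any other omitted vertex has a failure on each side of it within its strand. Two given vertices both fail with probability at most $\varepsilon^2$. For a given vertex, this event therefore has probability at most $(2\varepsilon N/n)^2=4(k/n)^2$. Lemma 2 now yields

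$$\operatorname{Acc}(G)\lesssim\frac nN+\Bigl(\frac kn\Bigr)^2,\qquad \sigma_G(\varnothing)\lesssim\frac nN.\tag{4}$$

Take $n=\lceil\varepsilon^{2/3}N\rceil$. ∎

The construction also shows who pays after an accident. A member of $W$ has responsibility at most $|W|\lesssim\varepsilon^{1/3}N$, while most members of the path have responsibility of order $N$. The stranded survivors are thus nearly exempt from the bill. They are kept in the group because their output raises what others will pay.

A designer may be unwilling to give up much capacity in normal times. The next result gives the price of that restriction.

**Corollary 1 (Paying in advance).** *Let $\varepsilon\le s\le\varepsilon^{2/3}$. Among hosts with $\sigma_G(\varnothing)\le s$, the least accident shortfall has order $(\varepsilon/s)^2$.*

*Proof.* If $s>1/200$, then $\varepsilon$ is bounded below and Theorem 1 gives the lower bound. Otherwise, apply Lemma 1(c) with parameter $2s$ to the best group without failures. We can then repeat the lower-bound proof of Theorem 1 with $S=12sN$. It gives either $\delta>1/100$ or $s\sqrt\delta\gtrsim\varepsilon$, and each suffices.

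For the upper bound, use (4) with $n=\lfloor csN\rfloor$ for a small absolute $c>0$, and note that $s\le(\varepsilon/s)^2$. If this $n$ is too small to be admissible, then $s\lesssim\varepsilon$ and the path host suffices. ∎

For small $\varepsilon$, any host that attains the order in Theorem 1 therefore has a shortfall of that same order even when nothing fails.

### 3.5. What do attacks cost?

The preceding host is vulnerable to an attacker, who can isolate almost a whole strand with two deletions. Joining a collector to every vertex of the strand does not solve this, because the attacker can delete the collector too.

**Theorem 2 (The price of targeting).** *For $2\le k\le N/2$ and $\mu=\min\{k,N/k\}$,*

$$\min_G\operatorname{Att}(G)\asymp(\varepsilon\log\mu)^{2/3}.$$

The proof is in Appendix A. The construction uses about $\log\mu$ levels of collectors. A collector at a higher level is harder to cut off from a strand's defense, because more collectors at that level serve the same strand. Activating it, however, takes more strands off the path.

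The lower bound shows that every host with fewer spares is poorly protected at some scale. Attacking at that scale makes each deletion disturb about $\log\mu$ segments, and Lemma 3 turns this into a loss of capacity.

Attacks and accidents therefore have the same order of cost when $k$ or $N/k$ is bounded. When $k=\lfloor N^\beta\rfloor$ for a fixed $0<\beta<1$, attacks cost more by a factor of order $(\log N)^{2/3}$.

### 3.6. Insisting on paths or on bounded degrees

**Theorem 3 (Square-root laws).** *Let $2\le k\le N/2$.*

*(i) If only groups that induce paths are allowed, the least accident shortfall and the least attack shortfall both have order $\sqrt\varepsilon$.*

*(ii) For each sufficiently large fixed $D$, the least attack shortfall among hosts of maximum degree at most $D$ has order $\sqrt\varepsilon$, with constants depending on $D$.*

*Proof.* Use the frame alone, and let $Z$ contain all nodes of $\Gamma$ with intact strands. For every failure set, $Q(Z)$ omits $O(n+kN/n)$ vertices. Lemma 2 with $n=\lceil\sqrt{kN}\rceil$ proves all the upper bounds.

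For the lower bound in (i), repeat the proof of Theorem 1. The group is now itself an induced path, so Lemma 1(a) permits $M=3\delta N$. Proposition 1 gives $\delta^2\gtrsim\varepsilon$. The attack shortfall is at least the accident shortfall.

For (ii), let $\delta=5\operatorname{Att}(G)$, and assume $\delta\le1/100$. Take $P$ from Lemma 1(c), with $S=6\delta N\ge k$. Choose $n=\lceil(D+1)S\rceil$ segments of $\ell=\lfloor N/(4n)\rfloor$ vertices. If $\ell<4$, then $\delta\gtrsim1/D$ and we are done.

Otherwise, at least $k$ segments have no adjacent spare. Delete both ends of $\lfloor k/2\rfloor$ of them. Their interiors are cut off from the rest of the host, so the best surviving group omits them. Lemma 1(a) gives

$$3\delta N\ge\lfloor k/2\rfloor(\ell-2)\gtrsim\frac{k}{D\delta}.$$

Hence $\delta\gtrsim\sqrt{\varepsilon/D}$. ∎

By (1) and Lemma 2, a surviving path $A$ has $\sigma(A)\asymp(N-|A|)/N$. Part (i) is therefore a statement about graphs alone. In the best $N$-vertex graph, the longest induced path that survives $k$ deletions omits $\Theta(\sqrt{kN})$ vertices, both on average and in the worst case, for $2\le k\le N/2$.

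## 4. Discussion and conclusion

Voluntary finance requires that a withdrawal damage the active group. Reliability requires that the host contain another good group after a failure. These requirements concern different objects, and they are almost compatible when $k/N$ is small. Against accidents, a bounded-degree host retains in expectation all but a share $O((k/N)^{2/3})$ of both output and maximal capacity. No host loses a smaller order of capacity.

Failures also change which groups are best. Without them, the path is optimal. With at least two failures and small $k/N$, insisting on a path multiplies the least accident shortfall by a factor of order $(N/k)^{1/6}$. It is better to keep stranded players as lightly charged members than to exclude them.

The timing matters for these conclusions. Failures are observed before the rule is announced, while a withdrawal is evaluated with the other players' actions held fixed. If idle players also replaced those who withdraw, the payment ceilings would change. The host is tailored to $k$, and supportability remains a statement that an equilibrium exists.

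We have determined orders of magnitude, and the constants in our proofs are far from optimal. We leave open whether $\varepsilon^{-2/3}\min_G\operatorname{Acc}(G)$ converges as $k\to\infty$ and $k/N\to0$.

## Appendix A. Proof of Theorem 2

### A.1. The construction

**Lemma 4 (Robust covers).** *Let $d$ be a power of four with $1\le d\le2n/3$. There is a list of $n$ subsets of $\{1,\dots,n\}$, each of size at most $d$, such that deleting any $f\le n/12$ of them leaves at most $4f/d$ elements uncovered.*

*Proof.* For $d=1$, use singletons. For $d\ge4$, we use the standard random construction of expanders. Take independent uniform permutations $\pi_1,\dots,\pi_d$, and let the $h$th set be $\{\pi_1(h),\dots,\pi_d(h)\}$.

Let $1\le x\le2n/(3d)$ and $y=dx/4$, so that $x\le y\le n/6$. The probability that some $x$-set meets at most $y$ listed sets is at most

$$\binom nx\binom ny\Bigl(\frac yn\Bigr)^{dx}\le\Bigl(\frac{en}{y}\Bigr)^{2y}\Bigl(\frac yn\Bigr)^{4y}=\Bigl(\frac{ey}{n}\Bigr)^{2y}\le4^{-x}.$$

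These probabilities sum to less than one. So for some list, every $x$-set in this range meets more than $dx/4$ listed sets.

The largest integer $x_0$ in the range satisfies $dx_0/4\ge n/12$. The uncovered elements meet at most $f$ listed sets. Their number $x$ is therefore less than $x_0$ and satisfies $dx/4\le f$. ∎

*Proof of the upper bound in Theorem 2.* Let $J$ be the least integer with $4^J>4\mu$. Then $J+1\asymp\log\mu$, and $4^J\le16k\le2n/3$ for admissible $n$.

Start from the frame. For each level $j=0,\dots,J$, add $n$ collectors, and assign strands to them by Lemma 4 with $d=4^j$. Join each collector to every vertex of its assigned strands. No node owns these collectors. Let each node own a plug adjacent to its entry and to all collectors.

Fix $F$, and let $f_j$ count the failed collectors at level $j$. Then $\sum_jf_j\le k\le n/12$. Let $X$ be the set of nodes that lie outside $\Gamma$ or have a failure in their strand. By (3), $|X|\le(\kappa+1)k$. For each node of $X$, activate one surviving collector assigned to its strand, of the lowest possible level, if there is one. Let $X'$ be the set of all nodes whose strands are assigned to activated collectors.

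By Lemma 4, at most $4f_{j-1}/4^{j-1}$ collectors are activated at level $j\ge1$. They serve at most $16f_{j-1}$ strands. Hence

$$|X'|\le|X|+16k\lesssim k.$$

Lemma 4 also gives $|X\setminus X'|\le4k/4^J<k/\mu$. This set is empty if $\mu=k$, and otherwise it has fewer than $k^2/N$ elements. In both cases $|X\setminus X'|\le k^2/n$.

Take $Z=\Gamma\setminus(X\cup X')$. Let $W$ consist of the plug of the first listed node, the activated collectors, and the surviving interior vertices of the strands of $X'$. The group $Q(Z)\cup W$ satisfies the hypothesis of Lemma 2, with $|W|\lesssim kN/n$. It omits only equipment, strand ends, failed vertices, and the strands of $X\setminus X'$. Therefore

$$\operatorname{Att}(G)\lesssim\frac{n\log\mu}{N}+\Bigl(\frac kn\Bigr)^2.$$

Take $n=\lceil(k^2N/\log\mu)^{1/3}\rceil$. ∎

### A.2. The lower bound

The next lemma finds the poorly protected scale. In its application, the elements are fresh segments and each set records the segments adjacent to one spare.

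**Lemma 5 (An expensive set to cover).** *Let $\tau$ be a sufficiently large integer, let $k\ge2\tau$, and let $Y$ have $n\ge\tau^{40}k$ elements. Let $(E_h)_{h\in B}$ be a family of at most $n$ subsets of $Y$. There are $X\subseteq Y$ and $B'\subseteq B$ with*

$$|X|\ge\frac{k}{4\tau},\qquad 2|X|+|B'|\le k,$$

*such that every union of sets $E_h$ with $h\notin B'$ that contains at least half of $X$ has at least $g=(k\log\tau)/64$ elements.*

*Proof.* We first trim the sets. Put $\Delta=\tau^2$ and process the indices in any order. Call an element *available* if it lies in fewer than $4\Delta$ of the trimmed sets chosen so far. Let $E'_h$ consist of $\Delta$ available elements of $E_h$, or of all its available elements if there are fewer. Call $h$ *small* if $|E'_h|<\Delta$, and *large* otherwise.

Each element lies in at most $4\Delta$ trimmed sets, and at most $n/4$ elements ever become unavailable. The weights

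$$w(y)=\sum_{h:\,y\in E'_h}\frac1{|E'_h|}$$

sum to at most $n$. Hence at least $n/2$ elements remain available throughout and have weight at most four.

Fix such an element $y$. If $h$ is small and $y\in E_h$, then $y\in E'_h$. List these small indices in nondecreasing order of $|E'_h|$. There is an integer $i=i(y)$ with $1\le i\le\tau$ such that every entry from position $i$ onward satisfies

$$|E'_h|\ge\frac{i\log\tau}{4}.\tag{5}$$

Otherwise the list would have at least $\tau$ entries, and $w(y)>(4/\log\tau)\sum_{i\le\tau}1/i>4$.

Let $U_y$ be the union of $\{y\}$ and the trimmed sets containing $y$. We have $|U_y|\le4\Delta^2$, and $y'\in U_y$ exactly when $y\in U_{y'}$. So $U_y$ meets $U_{y'}$ for at most $16\Delta^4$ elements $y'$, including $y$. By the pigeonhole principle and greedy selection, there is a set $Y'$ of at least $n/(32\tau^9)$ of our elements that share one value of $i$ and have pairwise disjoint sets $U_y$.

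Let $m=\lfloor k/(i+1)\rfloor$. Then $k/(4i)\le m\le|Y'|$, and

$$g\le\frac{mi\log\tau}{16}\le\frac{m\tau^2}{16}.\tag{6}$$

We claim that some $m$-set $X\subseteq Y'$ has the following property: every union of sets $E_h$ with large indices that contains at least $m/4$ elements of $X$ has at least $g$ elements.

It suffices to consider families of at most $m$ large indices whose union has fewer than $g$ elements. We count them using $\sum_{j\le t}\binom aj\le(ea/t)^t$ for $0<t\le a$. In such a family, a maximal subfamily with disjoint trimmed sets has at most $g/\Delta\le m/16$ members. The trimmed set of every other member meets one of theirs. Once the subfamily is fixed, this leaves at most $4\Delta g\le m\tau^4$ candidates. The number of families is therefore at most

$$\Bigl(\frac{16en}{m}\Bigr)^{m/16}(e\tau^4)^m.$$

Choose $X$ uniformly. A fixed union with fewer than $g$ elements contains at least $m/4$ elements of $X$ with probability at most

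$$2^m\Bigl(\frac{g}{|Y'|}\Bigr)^{m/4}\le2^m\Bigl(\frac{2\tau^{11}m}{n}\Bigr)^{m/4}.$$

The product of these two bounds is at most $\bigl[c_1\tau^{27/4}(m/n)^{3/16}\bigr]^m$ for an absolute constant $c_1$. Since $m/n\le\tau^{-40}$, this is at most $(c_1\tau^{-3/4})^m<1$. The claim follows.

Fix such an $X$, and let $B'$ contain the first $i-1$ entries of the list of each $y\in X$, or the whole list if it is shorter. Then $2|X|+|B'|\le(i+1)m\le k$.

Consider a union of sets with indices outside $B'$ that contains at least half of $X$. If its large indices cover at least $m/4$ elements of $X$, the claim applies. Otherwise its small indices cover at least $m/4$ elements. For each such element $y$, the union contains a trimmed set inside $U_y$ that satisfies (5). These trimmed sets are disjoint, so by (6) the union has at least $g$ elements. ∎

*Proof of the lower bound in Theorem 2.* Fix $G$ and let $\delta=5\operatorname{Att}(G)$. Theorem 1 gives $\delta\gtrsim\varepsilon^{2/3}$, which proves the result when $\mu$ is bounded. Assume that $\mu$ is large, so that $\varepsilon\le1/\mu$ is small. We may also assume $\delta\le\varepsilon^{3/5}$, because $\varepsilon^{3/5}\gtrsim(\varepsilon\log\mu)^{2/3}$.

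By (1), Lemma 1 applies to the best group after any set of at most $k$ failures. Fix $P$ from part (c), and use the notation of Section 3.3 with

$$S=6\delta N,\qquad M=2\sqrt\delta\,N.$$

Take $n=\lceil12S\rceil$ segments of $\ell=\lfloor N/(4n)\rfloor\asymp1/\delta$ vertices. Set $\tau=\lfloor\mu^{1/200}\rfloor$ and $g=(k\log\tau)/64$.

We add responses to a list as long as at least $n/2$ segments are fresh. Let $Y$ be the set of fresh segments, and let $E_h$ contain those adjacent to spare $h$. We have $|Y|\ge|B|$ and

$$\frac{|Y|}{k}\gtrsim\frac\delta\varepsilon\gtrsim\varepsilon^{-1/3}\ge\mu^{1/3}.$$

For large $\mu$, it follows that $|Y|\ge\tau^{40}k$. Also $k\ge\mu\ge2\tau$. Lemma 5 therefore supplies $X$ and $B'$.

Delete $B'$ and both end vertices of every segment in $X$. This uses at most $k$ failures. Add to the list the best surviving group $A$, with the geodesic from Lemma 1(b).

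By Lemma 1(a), the number of segments whose interiors are disjoint from $A$ is at most

$$\frac{3\delta N}{\ell-2}\lesssim\delta^2N\le k\varepsilon^{1/5}\le k\mu^{-1/5}.$$

For large $\mu$, this number is less than $k/(8\tau)\le|X|/2$.

Every other segment of $X$ has an interior vertex in $A$. Its two ends have failed, and $A$ is connected and larger than a segment. Hence $A$ contains a spare adjacent to that segment, and this spare is not in $B'$. The sets $E_h$ with $h\in A\cap B$ thus cover at least half of $X$. By Lemma 5, the response disturbs at least $g$ fresh segments.

The list stops after at most $n/g$ responses, with more than $n/2$ segments disturbed. Lemma 3 gives

$$\frac n2\le3S+\frac ng\Bigl(\frac M\ell+2\Bigr).$$

Since $3S\le n/4$, we obtain $M/\ell+2\ge g/4$. Because $g$ is large,

$$\delta^{3/2}N\asymp\frac M\ell\gtrsim k\log\mu.$$

Hence $\delta\gtrsim(\varepsilon\log\mu)^{2/3}$. ∎
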